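# Minimax Uplift Modeling from Separate Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

*Uplift modeling from separate labels* estimates the individual effect of a treatment when no instance carries both its treatment and its outcome. The error bound of Yamane et al. (2018) decays at a square-root rate, and it needs a critic model that captures the difference between two treatment policies. We show that only the *sign* of this difference has to be modeled, and that the complexity of the sign can be charged to the *larger* sample, even if that sample has no treatment labels. Suppose that there are $n$ outcome labels, $\tilde n$ treatment labels, a finite uplift model $F$, a sign model of VC dimension $v$, and a policy difference of magnitude at least $W$. For well-specified models, our estimator has mean squared error of order

$$\frac{\log |F|}{W^2\min(n,\tilde n)}+\frac{v}{W^2\max(n,\tilde n)}.$$

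We also determine the cost of misspecification, which has three regimes. For worst-case models of the given sizes, lower bounds match every term up to universal constants.

## 1 Introduction

A retailer may know who received a coupon and who made a purchase, yet be unable to link the two lists. A health agency may hold prescription records and recovery records in registries that cannot be merged. Both want to know the *individual uplift*, the expected gain from treating a person with given features.

Yamane, Yger, Atif and Sugiyama [1] showed that the uplift is identified from such *separately labeled samples* if they are collected under two different treatment policies. They proposed a min-max estimator and bounded its mean squared error. Later work gave faster rates for this problem and related ones [2–5].

Three questions remain. How much must we know about the policies? What does each kind of label contribute when the sample sizes differ? How strongly does a small policy difference amplify model misspecification?

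In this paper, we answer these questions with an estimator based on pairwise comparisons. We first prove an oracle inequality that places no regularity condition on the magnitude of the policy difference (Theorem 1). Under the assumptions of [1], it improves their square-root rate to a nearly inverse-linear one and charges the critic only to the larger sample (Corollary 1). We then prove that every term of the inequality is necessary (Theorem 2).

## 2 Problem Setting

We use the setting of the error bounds in [1]. An individual has features $x\in\mathcal X$, an unconfounded treatment $t\in\{-1,1\}$, and a bounded outcome, scaled so that $|y|\le 1/2$. Two populations $k=1,2$ share $p(x)$ and $p(y\mid x,t)$ but have different unknown policies $p_k(t\mid x)$. The uplift and the *policy difference* are

$$u(x):=\mathbf E[y\mid x,t=1]-\mathbf E[y\mid x,t=-1],\qquad m(x):=p_1(t=1\mid x)-p_2(t=1\mid x).$$

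Both lie in $[-1,1]$, and we assume $m(x)\neq0$. We write $\|\cdot\|$ for the norm of $L^2(p)$.

Population $k$ supplies $n_k$ i.i.d. pairs $(x,y)$ and $\tilde n_k$ i.i.d. pairs $(x,t)$. The four samples are independent. Put

$$n:=\min(n_1,n_2),\quad \tilde n:=\min(\tilde n_1,\tilde n_2),\quad N:=\min(n,\tilde n),\quad \bar N:=\max(n,\tilde n),$$

and assume $N\ge4$.

For each $i\le n$, choose $k$ by a fair coin, take the $i$th outcome pair of population $k$, and set $z:=2(-1)^{k-1}y$. Pool the treatment pairs in the same way, with $w:=(-1)^{k-1}t$. This gives $n$ i.i.d. pairs $(x,z)$ and, independently, $\tilde n$ i.i.d. pairs $(x,w)$. Conditioning on $k$ and $t$ shows that

$$|z|,|w|\le1,\qquad \mathbf E[w\mid x]=m(x),\qquad \mathbf E[z\mid x]=m(x)u(x).\tag{1}$$

This is the identification argument of [1]. Their $\mu_w$ is our $m$, and their $z$ is half of ours.

**Remark on the problem setting:** The population index is an instrumental variable, and $m$ is its first stage. The sign of $m$ may vary with $x$. This happens, for example, when two campaigns favor different customer segments.

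## 3 Existing Estimators

The estimator of [1] uses an uplift model $F$ and a critic model $G$. For norm-bounded linear-in-parameter models and $|m|\ge W$, their Theorem 3 gives, with high probability,

$$\|\hat f-u\|^2\le W^{-2}\big[O(N^{-1/2})+2\varepsilon_G^F+\varepsilon_F\big].\tag{2}$$

After completing the square in their objective, the two approximation errors are

$$\varepsilon_F=\inf_{f\in F}\|m(f-u)\|^2,\qquad \varepsilon_G^F=\sup_{f\in F}\inf_{g\in G}\|m(f-u)-g\|^2.$$

Dikkala et al. [2] obtained fast rates for min-max estimators by localization. Their theorem uses one jointly labeled sample, which pays for the complexity of both models. Syrgkanis et al. [3], also with joint labels, constructed an orthogonal loss whose remainder is the fourth power of the $L^4$ errors of the nuisance estimates.

For separate labels, Shinoda and Hoshino proposed least squares weighted by an estimate of $m$ [4], and series estimators that attain regression rates [5]. The cross-validation criterion in [5] requires $m>0$, and Remark 2.3 there leaves the general case open.

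To our knowledge, no earlier result charges the critic to the larger sample, or gives matching lower bounds for this problem.

## 4 Proposed Method

Let $F$ be a finite set of functions $\mathcal X\to[-1,1]$. Infinite models are handled by nets in Corollary 1. Let $S$ be a class of functions $\mathcal X\to\{-1,1\}$ of VC dimension at most $v\ge1$. It models the sign of $m$. We take $S$ to be countable to avoid questions of measurability.

### 4.1 Comparison of Two Candidates

For an ordered pair $f,h\in F$, define

$$\Delta=\Delta_{f,h}:=(h-f)\,1[|h|\ge|f|].$$

We set $\Delta^2/h:=0$ where $h=0$. Because $|\Delta|\le2|h|$,

$$|\Delta^2/h|\le2|\Delta|.\tag{3}$$

For a sign function $s$, let

$$Q(s):=\mathbf E[ws\Delta^2],\qquad Q'(s):=\mathbf E[zs\Delta^2/h],\qquad T(s):=\mathbf E[zs\Delta]-\tfrac12\mathbf E[ws\Delta(f+h)].$$

Each expectation involves only one kind of label.

**Lemma 1.** *Let $I:=\mathbf E[|m|\Delta^2]$ and $B(f'):=\mathbf E|m\Delta(u-f')|$. For every sign function $s$:*

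- *(a)* $Q(s)=I-2\mathbf E\big[|m|\Delta^2\,1[sm<0]\big]$;
- *(b)* $|T(s)-Q(s)/2|\le B(h)$ *and* $|T(s)+Q(s)/2|\le B(f)$;
- *(c)* $|Q'(s)-Q(s)|\le2B(h)$.

The proof is in Appendix A.

By (a) and (b), once we find an $s$ with large $Q(s)$, the sign of $T(s)$ tells us which candidate is correct. By (c), if $h$ is correct, such an $s$ can be learned from outcomes alone, with $z/h$ standing in for the missing label $w$. If $f$ is correct, this search may fail, but the failure is then evidence against $h$.

### 4.2 Selection by a Tournament

Split each pooled sample into two halves. Let $P_1,P_2$ denote averages over the outcome halves, and $\tilde P_1,\tilde P_2$ averages over the treatment halves. Fix a threshold $\lambda\ge0$, and break all ties by a fixed rule. Each unordered pair in $F$ plays the following match.

1. Name the candidates $f,h$ so that $\tilde P_2\Delta_{f,h}^2\ge\tilde P_2\Delta_{h,f}^2$. Put $\Delta:=\Delta_{f,h}$ and $\hat d(f,h)=\hat d(h,f):=\tilde P_2\Delta^2$.
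2. Learn one sign from each kind of label:
$$s_z\in\arg\max_{s\in S}P_1[zs\Delta^2/h],\qquad s_w\in\arg\max_{s\in S}\tilde P_1[ws\Delta^2].$$
3. Let $\hat Q,\hat T$ be the empirical versions of $Q,T$ computed with $P_2,\tilde P_2$. Let $\bar s\in\{s_z,s_w\}$ have the larger value of $\hat Q$.
4. Declare $h$ the winner if $\hat Q(\bar s)>\lambda\hat d(f,h)/4$ and $\hat T(\bar s)>0$. Otherwise, $f$ wins.

Our estimator is

$$\hat f\in\arg\min_{f\in F}R(f),\qquad R(f):=\max\{\hat d(f,f'):f'\text{ beats }f\},$$

where $\max\emptyset:=0$.

The rule that combines the matches is Birgé's [6]. Tournaments have also been used for Bellman equations [7, 8]. Reorienting an instrument by the sign of its first stage appears in [9], and exchanging the roles of outcome and treatment recalls reverse regression [10]. The new part of the construction is the asymmetric match in Steps 1–4.

**Remark on model selection:** The set $F$ may consist of models fitted by any methods on independent data. The tournament then selects among them by solving $O(|F|^2)$ weighted classification problems. This addresses the model selection questions in [1] and [5].

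## 5 Theoretical Analysis

Throughout, $c$ and $C$ denote positive universal constants. Fix a comparator $f_0\in F$ and a level $W\in(0,1]$. Define

$$a_j:=\mathbf E[|m|^j(f_0-u)^2]\quad(j=1,2),\qquad \omega_W:=\Pr[|m(x)|<W],$$

$$\eta_S:=\max_{f,h\in F}\inf_{s\in S}\mathbf E\big[|m|(f-h)^2\,1[sm<0]\big]\le4\inf_{s\in S}\Pr[sm<0].$$

The results of this section are proved in Appendices B–E.

**Theorem 1.** *Let $\lambda\in\{W,0\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\|\hat f-u\|^2\le C\left[\frac{\log(2|F|/\delta)}{W^2N}+\frac{a_1+\eta_S}{W}+\omega_W+\Gamma\right],$$

*where*

$$\text{(i)}\quad \Gamma=\frac{v}{W^2\bar N}+\min\left\{\frac{a_2}{W^2},\Big(\frac{a_1^2v}{W^4\tilde n}\Big)^{1/3}\right\}\quad\text{if }\lambda=W,$$

$$\text{(ii)}\quad \Gamma=\frac{v}{W^2\tilde n}\quad\text{if }\lambda=0.$$

Part (i) can give consistency when $v\gg\tilde n$, so that the treatment labels are too few to learn even the sign of $m$. Part (ii) needs no tuning, and its bound can be optimized over $W$.

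The policies may also come arbitrarily close to each other. Suppose that $u\in F$, $\operatorname{sgn}m\in S$, and $\omega_W=O(W^\kappa)$. A suitable $W$ in part (i) then gives error of order $(\log(2|F|/\delta)/N+v/\bar N)^{\kappa/(\kappa+2)}$.

If $|m|\ge W$ and an independent estimate $\hat m$ is available, we can take $S=\{\operatorname{sgn}\hat m\}$, with $\operatorname{sgn}0:=1$. As for plug-in classifiers [11], a sign error forces $|\hat m-m|\ge|m|$. Hence $\eta_S/W\le4\,\mathbf E|\hat m-m|^q/W^q$ for every $q\ge1$. The case $q=4$ gives a remainder of the type obtained by orthogonalization in [3].

Next, we return to the assumptions behind (2).

**Corollary 1.** *Let $F=\{\alpha^\top\phi:\|\alpha\|_2\le\Lambda_F\}$ and $G=\{\beta^\top\psi:\|\beta\|_2\le\Lambda_G\}$, where $\phi$ and $\psi$ are bounded feature maps of dimensions $b_f$ and $b_g$. Put $R_F:=1+\Lambda_F\sup_x\|\phi(x)\|_2$ and*

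$$e_F(k):=\min\left\{\frac{b_f\log(3R_Fk)}{k},\ R_F^2\sqrt{\frac{\log(6/\delta)}k}\right\}.$$

*Define $e_G$ in the same way. If $|m|\ge W$, a tournament over a net of $F$ satisfies, with probability at least $1-\delta$,*

$$\|\hat f-u\|^2\le\frac C{W^2}\left[e_F(N)+e_G(\bar N)+\frac{\log(2/\delta)}N+\varepsilon_G^F+\varepsilon_F\right].$$

For fixed norm bounds, this is never of larger order than (2), whatever the dimensions. For fixed dimensions, it replaces $N^{-1/2}$ by $b_f\log N/N+b_g\log\bar N/\bar N$.

We now turn to optimality. For $\varepsilon,\eta,\omega\in[0,1]$, let $\mathcal P$ consist of all distributions in Section 2 such that

$$\min_{f\in F}\|f-u\|^2\le\varepsilon,\qquad \inf_{s\in S}\Pr[sm<0]\le\eta,\qquad \omega_W\le\omega.$$

Let $\mathfrak M:=\inf_{\hat u}\sup_{\mathcal P}\mathbf E\|\hat u-u\|^2$. The infimum is over all estimators based on the four original samples.

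**Theorem 2.** *Let $D,v\ge1$ be integers, let $0<W\le1/20$, and put*

$$\Phi:=\frac D{W^2N}+\frac v{W^2\bar N}+\frac{\varepsilon+\eta}W+\omega+\min\left\{\frac\varepsilon{W^2},\Big(\frac{\varepsilon^2v}{W^4\tilde n}\Big)^{1/3}\right\}.$$

- *(a) If $|F|\le3^D$ and $S$ has VC dimension at most $v$, then $\mathfrak M\le C\min(1,\Phi)$.*
- *(b) There are such models $F,S$, depending only on $D$ and $v$, for which $\mathfrak M\ge c\min(1,\Phi)$ for all $n_1,n_2,\tilde n_1,\tilde n_2,W,\varepsilon,\eta,\omega$.*

Thus the cost of misspecifying $F$ depends on how well the treatment labels can learn the sign:

| Regime | Cost of misspecification |
|---|---|
| $v/\tilde n\le\varepsilon W$ | $\varepsilon/W$ |
| $\varepsilon W\le v/\tilde n\le\varepsilon/W^2$ | $(\varepsilon^2v/(W^4\tilde n))^{1/3}$ |
| $v/\tilde n\ge\varepsilon/W^2$ | $\varepsilon/W^2$ |

The worst-case factor $W^{-2}$ in (2) is needed only in the last regime.

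Finally, the use of $W$ as an input in Theorem 1(i) cannot be avoided.

**Proposition 1.** *For no universal constant $C$ does an estimator that is not given $W$ satisfy the bound of Theorem 1(i) for all $W$, models, distributions and sample sizes.*

## 6 Conclusion

We determined the minimax mean squared error of uplift modeling from separate labels for models of given sizes. The uplift model is charged to the smaller sample and the sign model to the larger one. The magnitude of the policy difference needs no model.

The lower bound concerns worst-case models. Particular models may be easier, and we do not claim that the term $e_G(\bar N)$ is optimal for linear critics. Our constants on the approximation errors are larger than those in (2). The nets in Corollary 1 can be exponentially large, whereas [1] gives a closed-form estimator. Attaining our rates efficiently for linear models remains open.

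## Appendix

### A Proof of Lemma 1

By (1), $Q(s)=\mathbf E[ms\Delta^2]$. Since $ms=|m|(1-2\cdot1[sm<0])$, part (a) follows.

Next, $T(s)=\mathbf E[ms\Delta(u-(f+h)/2)]$ and $\Delta(h-f)=\Delta^2$. Therefore

$$T(s)=\tfrac12Q(s)+\mathbf E[ms\Delta(u-h)]=-\tfrac12Q(s)+\mathbf E[ms\Delta(u-f)],$$

which gives (b).

Finally, $Q'(s)-Q(s)=\mathbf E[ms(u-h)\Delta^2/h]$, so (3) gives (c). ∎

### B Proof of Theorem 1

We use two standard inequalities. Let $\mathbb P_k$ be an average over $k$ i.i.d. observations, and let $\varphi$ be a fixed function with $|\varphi|\le4$ and $\mathbf E\varphi^2\le4r$. Each of the following holds with probability at least $1-2e^{-\tau}$:

$$|(\mathbb P_k-\mathbf E)\varphi|\le C\big(\sqrt{r\tau/k}+\tau/k\big),\tag{4}$$

$$\sup_{s\in S}|(\mathbb P_k-\mathbf E)[s\varphi]|\le C\big(\sqrt{rv/k}+\sqrt{r\tau/k}+\tau/k\big).\tag{5}$$

The first is Bernstein's inequality. For the second, the maximal inequality for VC classes with envelope $|\varphi|$ bounds the expected supremum by $C\sqrt{rv/k}$ [12, Theorems 2.6.7 and 2.14.1]. Bousquet's inequality [13, Theorem 12.5] supplies the deviation terms.

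Put $\Psi:=(a_1+\eta_S)/W+\omega_W+\Gamma$.

**Lemma 2.** *There is a universal constant $C_1$ with the following property. If $f_1\in F$ and $r:=\|f_1-f_0\|^2\ge C_1\Psi$, then, with probability at least $1-Ce^{-cNW^2r}$, $f_0$ beats $f_1$ and $\hat d(f_0,f_1)\ge3r/8$.*

*Proof.* Put $\theta:=Wr/1000$.

**Step 1: Concentration.** By (3), every function averaged in the match is bounded in absolute value by $2|f_1-f_0|$. It is therefore bounded by $4$ and has second moment at most $4r$. Each half contains at least a third of its sample.

Apply (4) and (5) with $\tau=cNW^2r$ and $c$ small. With the stated probability, the following hold for both orderings of the pair, with a universal constant $C_0$:

$$|\tilde P_2\Delta^2-\|\Delta\|^2|\le r/8,\tag{6}$$

$$\sup_{s\in S}|\tilde P_1[ws\Delta^2]-Q(s)|\le C_0\sqrt{rv/\tilde n}+\theta,\tag{7}$$

$$\sup_{s\in S}|P_1[zs\Delta^2/h]-Q'(s)|\le C_0\sqrt{rv/n}+\theta,\tag{8}$$

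$$|\hat Q(s)-Q(s)|\le\theta,\quad|\hat T(s)-T(s)|\le\theta\qquad\text{for }s\in\{s_z,s_w\}.\tag{9}$$

For (9), we condition on the first halves, which determine $s_z$ and $s_w$ for each ordering. The rest of the proof is deterministic on this event.

Choose $C_1$ large enough that $r\ge C_1\Psi$ implies

$$\omega_W\le r/1000,\qquad\eta_S\le\theta,\qquad a_1\le\theta/200,\qquad C_0\sqrt{rv/\bar N}\le\theta.\tag{10}$$

In part (ii), the last inequality also holds with $\tilde n$ in place of $\bar N$.

**Step 2: Size of the signal.** Let $(f,h)$ be the ordering chosen in the match, and write $\hat d=\hat d(f,h)$. We have $\Delta_{f,h}^2+\Delta_{h,f}^2\ge(f-h)^2$, so (6) gives $\hat d\ge3r/8$. Since $\Delta^2\le4$,

$$I\ge W(\|\Delta\|^2-4\omega_W)\ge W(\hat d-0.129r).$$

It follows that

$$I\ge200\theta,\qquad \lambda\hat d/4\le I/2.\tag{11}$$

Write $B:=B(f_0)$. The Cauchy–Schwarz inequality and Lemma 1(a) give

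$$B\le\sqrt{a_1I}\le I/200,\qquad B\le\sqrt{a_2r},\qquad\sup_{s\in S}Q(s)\ge I-2\eta_S\ge0.99I.\tag{12}$$

**Step 3: One good sign suffices.** Suppose that

$$\max\{Q(s_z),Q(s_w)\}\ge0.9I.\tag{13}$$

By (9) and (11), $\hat Q(\bar s)\ge0.9I-\theta>\lambda\hat d/4$ and $Q(\bar s)\ge0.89I$. By Lemma 1(b), $\hat T(\bar s)$ lies within $B+\theta\le0.01I$ of $Q(\bar s)/2$ if $f_0=h$, and of $-Q(\bar s)/2$ if $f_0=f$. In both cases $f_0$ wins.

**Step 4: The treatment labels can find the sign.** Suppose that $C_0\sqrt{rv/\tilde n}\le I/200$. The right-hand side of (7) is then at most $0.01I$. By (12), $Q(s_w)\ge0.97I$, and (13) holds.

By (10) and (11), this covers part (ii), and it covers part (i) when $\tilde n\ge n$. We may therefore assume that

$$\lambda=W,\qquad n=\bar N,\qquad I<200C_0\sqrt{rv/\tilde n}.\tag{14}$$

**Step 5: The case $f_0=h$.** By Lemma 1(c), (8) and (10), the criterion defining $s_z$ is uniformly within $2B+2\theta\le0.02I$ of $Q$. Hence $Q(s_z)\ge0.95I$, and (13) holds.

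**Step 6: The case $f_0=f$.** We first show that $B\le\theta$. If the minimum in $\Gamma$ equals $a_2/W^2$, then $B\le\sqrt{a_2r}\le Wr/\sqrt{C_1}$. Otherwise $a_1^2v/\tilde n\le W^4r^3/C_1^3$, and (12) and (14) give

$$B^4\le a_1^2I^2\le(200C_0)^2\,\frac{a_1^2rv}{\tilde n}\le\frac{(200C_0)^2}{C_1^3}(Wr)^4.$$

In either case, $B\le\theta$ for large enough $C_1$.

Now suppose that $h$ passes the first test, $\hat Q(\bar s)>W\hat d/4$. Then $Q(\bar s)\ge3Wr/32-\theta\ge90\theta$. Lemma 1(b) gives

$$\hat T(\bar s)\le-45\theta+B+\theta<0.$$

Thus $h$ cannot pass both tests, and $f_0$ wins. ∎

*Proof of Theorem 1.* Let $r_*:=C_1\Psi+C_2\log(2|F|/\delta)/(W^2N)$, with $C_2$ a large universal constant. By a union bound, with probability at least $1-\delta$, the following hold for all $f_1\in F\setminus\{f_0\}$.

- If $\|f_1-f_0\|^2\ge r_*$, the conclusion of Lemma 2 holds.
- If $\|f_1-f_0\|^2<r_*$, then $\hat d(f_0,f_1)\le9r_*/8$. This follows from (4) with $r=r_*$.

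Only candidates of the second kind can beat $f_0$, so $R(f_0)\le9r_*/8$. If $\hat f\ne f_0$, one of the two beats the other. Hence

$$\hat d(\hat f,f_0)\le\max\{R(\hat f),R(f_0)\}=R(f_0)\le9r_*/8.$$

If $\|\hat f-f_0\|^2\ge r_*$, we also have $\hat d(\hat f,f_0)\ge3\|\hat f-f_0\|^2/8$. In all cases, therefore, $\|\hat f-f_0\|^2\le3r_*$.

Finally, $\|f_0-u\|^2\le a_1/W+4\omega_W$, and the triangle inequality completes the proof. ∎

### C Proof of Corollary 1

**Nets.** Reserve half of each pooled sample. For $k\le\bar N$, we construct a finite set $F_0\subset F$ that, with probability at least $1-\delta/3$, is an $L^2(p)$-net of radius $\gamma_F$ satisfying

$$\gamma_F^2+\frac{\log|F_0|}k\le Ce_F(k).\tag{15}$$

If the first term of $e_F(k)$ is the smaller one, cover the parameter ball. The usual volume bound gives a sup-norm net of radius $1/k$ and size at most $(3R_Fk)^{b_f}$.

Otherwise, let $\hat\Sigma$ be the average of $\phi\phi^\top$ over the reserved half of the larger sample. A second-moment bound and McDiarmid's inequality give, with probability at least $1-\delta/3$,

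$$\Lambda_F^2\|\hat\Sigma-\mathbf E\phi\phi^\top\|_{\mathrm{Frobenius}}\le CR_F^2\sqrt{\log(6/\delta)/k}.$$

On this event, squared empirical and population distances in $F$ differ by at most $Ce_F(k)$.

Sudakov's inequality [13, Chapter 13] states that a Euclidean set of Gaussian width at most $R$ has a $\gamma$-net of log-cardinality at most $CR^2/\gamma^2$. The set $\{\hat\Sigma^{1/2}\alpha:\|\alpha\|_2\le\Lambda_F\}$ has width at most $\Lambda_F(\operatorname{tr}\hat\Sigma)^{1/2}\le R_F$. Taking $\gamma^2=k^{-1/2}$ proves (15).

Use $k=N$ for $F_0$. Construct $G_0\subset G$, of radius $\gamma_G$, in the same way with $k=\bar N$.

**From critics to signs.** Define

$$S:=\{\operatorname{sgn}((g-g')(f-h)):g,g'\in G_0,\ f,h\in F_0\}.$$

We may take $v\le1+2\log_2|F_0|+2\log_2|G_0|$.

Given $f,h\in F_0$, choose $g,g'\in G_0$ within distance $(\varepsilon_G^F)^{1/2}+\gamma_G$ of $m(f-u)$ and $m(h-u)$, respectively. Let $s\in S$ be the corresponding sign. Where $sm<0$, we have $(g-g')\,m(f-h)\le0$, and hence $|m(f-h)|\le|m(f-h)-(g-g')|$. Since $|m|\le m^2/W$,

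$$\mathbf E\big[|m|(f-h)^2\,1[sm<0]\big]\le\frac4W\big((\varepsilon_G^F)^{1/2}+\gamma_G\big)^2.$$

Clip the members of $F_0$ to $[-1,1]$, keeping $S$ fixed. Clipping increases neither $|f-h|$ nor $|f-u|$, so the last display bounds $\eta_S$. Some clipped candidate satisfies $a_2\le(\sqrt{\varepsilon_F}+\gamma_F)^2$. Moreover, $a_1\le a_2/W$ and $\omega_W=0$.

Condition on the reserved data and apply Theorem 1(i) to the remaining data, with $\delta/3$ in place of $\delta$. Together with (15), this proves the corollary. ∎

### D Proof of Theorem 2

For (a), choose $f_0$ closest to $u$. Then $a_1,a_2\le\varepsilon$ and $\eta_S\le4\eta$. Integrate the tail bound of Theorem 1(i), and use $\|\hat f-u\|^2\le4$.

For (b), it suffices to bound $\mathfrak M$ below by a constant times each summand of $\Phi$, truncated at one. We use Assouad's method and the method of two priors [14, Chapter 2].

**Models.** Let $\mathcal X=\{0,\dots,D\}\times[0,1]^2$ and $A=\{x_1\ne0\}$. Let $F$ consist of the $3^D$ functions of $x_1$ that take values in $\{0,1/4,1/2\}$ and vanish off $A$.

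Put $K=2^v-1$ and $S=\{1,s_1,\dots,s_K\}$. On $A$, the function $s_j$ is $\pm1$ according to the $j$th binary digit of $x_2$. Off $A$, it equals $1$. Since $|S|=2^v$, its VC dimension is at most $v$.

The three coordinates of $x$ are independent, and $x_2,x_3$ are uniform. Each nonzero value of $x_1$ has probability $\xi/D$, where $\xi=\Pr[A]$ will be chosen in each case. Off $A$, we always set $m=1/4$ and $u=0$.

**Realization by four samples.** Let $|m|,|u|\le1/2$ and $\nu:=mu$. Let $k_w$ index the larger treatment sample and $k_z$ the larger outcome sample. Choose policies whose means $\tau_k(x)=\mathbf E_k[t\mid x]$ satisfy $\tau_1-\tau_2=2m$ and $\tau_{k_w}=0$. Let $y\in\{-1/2,1/2\}$ have mean

$$\mathbf E[y\mid x,t]=(t-\tau_{k_z}(x))\,u(x)/2.$$

This is a valid distribution with policy difference $m$ and uplift $u$.

The labels in the two larger samples are fair coins, so these samples carry no information about $(m,u)$. After a known rescaling, the other two samples consist of $\tilde n$ labels in $\{-1,1\}$ with conditional mean $2m$, and $n$ such labels with conditional mean $2\nu$. Denote their joint law, including the features, by $P_{m,\nu}$.

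Let $P_0=P_{m_0,\nu_0}$ with $|m_0|,|\nu_0|\le1/4$. Summing over the labels gives

$$\int\frac{dP_{m,\nu}\,dP_{m',\nu'}}{dP_0}=\left(1+\mathbf E\frac{4(m-m_0)(m'-m_0)}{1-4m_0^2}\right)^{\tilde n}\left(1+\mathbf E\frac{4(\nu-\nu_0)(\nu'-\nu_0)}{1-4\nu_0^2}\right)^n.\tag{16}$$

The factors $4/(1-4m_0^2)$ and $4/(1-4\nu_0^2)$ are at most $6$. We will also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

**A mixture bound.** For $q\in(0,1]$, let $H_1,H_2,\dots$ be independent Bernoulli($q$) variables that are functions of $x_3$.

**Lemma 3.** *Let $m_0,\nu_0$ be constant on $A$. Suppose that, on $A$, $m_{jl}$ and $\nu_{jl}$ are fixed functions of $(s_j,H_l)$ whose averages over $H_l$ are $m_0+\alpha s_j$ and $\nu_0+\beta s_j$. If*

$$\xi(\tilde n\alpha^2+n\beta^2)\le v/200,$$

*then, for large $L$, the uniform mixture of $P_{m_{jl},\nu_{jl}}$ over $j\le K$ and $l\le L$ is within total variation $1/8$ of $P_0$.*

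*Proof.* The quantity $1+\chi^2$ is the average of (16) over pairs $(j,l),(j',l')$. Pairs with $l=l'$ have total weight $1/L$, and their values are bounded independently of $L$.

For $l\ne l'$, independence shows that (16) equals $1$ when $j\ne j'$. When $j=j'$, it is at most $\exp(6\xi(\tilde n\alpha^2+n\beta^2))\le2^{v/20}$. Hence

$$\limsup_{L\to\infty}\chi^2\le\frac{(K+1)^{1/20}-1}K\le\frac1{20}<\frac1{16}.\qquad∎$$

We apply the lemma through the following reduction. Suppose that two priors on $\mathcal P$ have mixtures within total variation $1/4$, and that $\|u-u'\|^2\ge\rho$ for all $u,u'$ from their respective supports. Assigning an estimate to the nearer support defines a test. Thus every estimator has squared error at least $\rho/4$, with probability at least $3/8$, under some member of the supports. In particular, $\mathfrak M\ge3\rho/32$.

All functions below are specified on $A$.

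**Case 1: The term $D/(W^2N)$.** Take $\xi=\min\{1,D/(12W^2N)\}$. On each of the $D$ cells, choose one of two options:

$$(m,u)\in\{(W,\tfrac14),(W,\tfrac12)\}\ \text{ if }N=n,\qquad(m,u)\in\{(2W,\tfrac14),(W,\tfrac12)\}\ \text{ otherwise}.$$

All $2^D$ distributions belong to $\mathcal P$. Changing one cell affects only the sample of size $N$, because the first pair keeps $m$ fixed and the second keeps $\nu$ fixed.

By (16), neighboring distributions have $\chi^2\le e^{6NW^2\xi/D}-1<1$, so their total variation is at most $1/2$. Their uplifts differ on that cell by squared distance $\xi/(16D)$. Under the uniform prior, the two-point testing bound gives risk at least $c\xi/D$ on each cell. Summing over cells yields $\mathfrak M\ge c\xi$.

**Case 2: The term $v/(W^2\bar N)$.** Take $\xi=\min\{1,v/(400W^2\bar N)\}$ and $m=Ws_j$. Let $u=0$ under one prior and $u=1/4$ under the other. Lemma 3 applies to both priors with $m_0=\nu_0=0$, $\alpha=W$, and $\beta\in\{0,W/4\}$. The separation is $\rho=\xi/16$, so $\mathfrak M\ge c\xi$.

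**Case 3: The term $\omega$.** Repeat Case 2 with $\xi=\omega$ and $m=W's_j$, where $W'\in(0,W)$ is small enough for Lemma 3 to apply.

**Case 4: The term $\eta/W$.** Take $q=4W$, $\xi=\min\{1,\eta/(4W)\}$, and $m=W-H_l/4$. Then $|m|\ge W$, and the constant sign $1$ is wrong with probability $q\xi\le\eta$. Again let $u=0$ under one prior and $u=1/4$ under the other. Since $m$ averages to zero over $H_l$, Lemma 3 applies to both with $m_0=\nu_0=\alpha=\beta=0$. Thus $\mathfrak M\ge c\xi$.

**Setup for the two remaining cases.** The first prior is the single distribution with $m_0=2W$ and $u_0=1/4$, so that $\nu_0=W/2$. For $q\in[4W,1/2]$, the second prior has

$$\nu=\frac{W}{2q}H_l,\qquad u=\nu/m.$$

The function $\nu$ averages to $\nu_0$, so $\beta=0$.

We will choose $m$ so that $W\le|m|\le1/2$, $\operatorname{sgn}m\in S$, and $|m|\ge1/4$ wherever $H_l=1$. These properties give

$$|u|\le\frac{2W}qH_l\le\frac12,\qquad\|u\|^2\le\frac{4W^2\xi}q,\qquad\|u-u_0\|^2\ge\frac{(1-q)\xi}{16}\ge\frac\xi{32}.$$

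Since $0\in F$, the second prior is supported on $\mathcal P$ whenever $\xi\le\varepsilon q/(4W^2)$.

**Case 5: The term $\varepsilon/W$.** Take $q=4W$ and $m=W+H_l/4$. This averages to $m_0$, so $\alpha=0$. Lemma 3 applies with $\xi=\min\{1,\varepsilon/W\}$, and $\mathfrak M\ge c\xi$.

**Case 6: The last term of $\Phi$.** Take

$$m=2W+s_j(3W+H_l/4).\tag{17}$$

Its sign is $s_j$, and the required bounds on $|m|$ hold because $W\le1/20$. Here $\alpha=3W+q/4\le q$. Lemma 3 therefore gives, for every $q\in[4W,1/2]$,

$$\mathfrak M\ge c\min\left\{1,\ \frac{\varepsilon q}{W^2},\ \frac v{\tilde nq^2}\right\}.$$

We may assume $\varepsilon>0$. The last two entries are equal at $q_*=(W^2v/(\varepsilon\tilde n))^{1/3}$, where their common value is $V=(\varepsilon^2v/(W^4\tilde n))^{1/3}$.

- If $4W\le q_*\le1/2$, the choice $q=q_*$ gives $\mathfrak M\ge c\min(1,V)$.
- If $q_*>1/2$, the choice $q=1/2$ gives $\mathfrak M\ge c\min(1,\varepsilon/W^2)$.
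- If $q_*<4W$, then $V<4\varepsilon/W$, and Case 5 gives $\mathfrak M\ge c\min(1,V)$.

This accounts for every term of $\Phi$. ∎

### E Proof of Proposition 1

Use the models of Appendix D with

$$D=1,\qquad\xi=1,\qquad v=50\tilde n,\qquad n=\tilde n^2,\qquad W=\tilde n^{-1/4},$$

where $\tilde n$ is large enough that $W\le1/20$. Fix $\delta=1/4$.

Under the first prior, $m=2W$ and $u=1/4$. The bound of Theorem 1(i) at level $W$ is $O(\tilde n^{-1/2})$.

Under the second prior, use (17) with $q=1$, and let $\nu=W/2$. Then $|m|\ge1/4$ and $|u|\le2W\le1/10$. The bound of Theorem 1(i) at level $1/4$, with $f_0=0$, is $O(1/\tilde n+W^2)=O(\tilde n^{-1/2})$.

Here $\beta=0$ and $\alpha=3W+1/4\le1/2$, so $\tilde n\alpha^2\le v/200$ and Lemma 3 applies. The uplifts under the two priors differ by at least $0.15$ on $A$. By the reduction in Appendix D, every estimator has squared error at least $0.15^2/4$, with probability at least $3/8$, under one of these distributions. For large $\tilde n$, it therefore violates one of the two bounds. ∎
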